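# Clustering by Mean Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of dividing n objects of a metric space into k clusters so that the largest mean distance within a cluster is as small as possible. We give a deterministic polynomial time algorithm which uses at most k clusters and misses the optimum by at most a constant factor. The result covers the mean distance to a center, the mean pairwise distance, and the variance in Euclidean space. The constant is very large, but it does not depend on n, k or the dimension.

We also determine how good a single cluster tree can be for the mean distance. In polynomial time we build a tree whose level with ℓ clusters is within a factor O(ℓ/(ℓ−k+1)) of the best k-clustering, for all k ≤ ℓ at once. Up to a constant, no smaller function of k and ℓ is possible, even for vertices of a hypercube. Finally we show that in the hypercube there is no polynomial time approximation scheme unless P = NP, and that the two-centroid problem left open by Aichholzer is NP-hard.

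## 1 Introduction and Notation

In this paper we study the trade-off between the number of clusters and the dissimilarity of the worst cluster, when dissimilarity is a mean of distances. Aichholzer [2] builds cluster trees so that a user can choose a point of this trade-off. He measures a cluster by its diameter, its radius, and several sums and means. For the means he gives agglomerative algorithms, but no bound on the quality of their clusters. He leaves the optimization problem open already for two clusters.

For the diameter and the radius a factor of 2 has long been known [12]. A mean behaves differently, since a part of a good cluster may be a bad cluster. A dense group can absorb distant objects, and it loses this ability when it is itself distributed among other clusters. We know of no published polynomial time constant factor algorithm for any of the means when k is part of the input.

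Let P be a set of n distinct objects with a rational metric d. Our examples are sets of hypercube vertices with the Hamming distance. Fix an integer p ≥ 1 and write **q = 2^p** throughout. For a cluster C ⊆ P and a point f let

$$r(C,f)=\Big(\frac1{|C|}\sum_{x\in C}d(x,f)^p\Big)^{1/p},\qquad r(C)=\min_{f\in C}r(C,f).$$

As in [2], a minimizing f ∈ C is called a *kernel* of C. The *value* of a partition is the largest r(C) among its clusters. With OPT_k we denote the least value of a partition into at most k clusters. Asking for exactly k clusters makes no difference, because splitting off the object farthest from the kernel does not increase r(C).

Let f be any point of a metric space containing P, and let g be the object of C closest to f. Then d(x,g) ≤ 2d(x,f) for all x ∈ C, and so

$$r(C)\le 2\,r(C,f). \tag{1}$$

Hence for p = 1 the mean distance to the best centroid of the surrounding space lies between r(C)/2 and r(C). For |C| ≥ 2 the mean pairwise distance lies between r(C) and 2r(C), by averaging and the triangle inequality. The same bounds hold for the mean distance from the kernel to the other objects. For p = 2 the variance of a Euclidean cluster lies between r(C)²/4 and r(C)². A constant factor for r thus gives a constant factor for each of these criteria.

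Our main result, Theorem 1, is a partition into at most k clusters of value O(OPT_k). Theorems 2 and 3 show that the best guarantee for level ℓ of a cluster tree, as a function of k and ℓ, is Θ(λ(k,ℓ))·OPT_k, where

$$\lambda(k,\ell)=\Big(\frac{\ell}{\ell-k+1}\Big)^{1/p}.$$

The hidden constants do not depend on p. Section 5 contains the hardness results.

All algorithms are deterministic and run in time polynomial in p and the input size. They use linear programming and, unlike those of [2], they need more than linear space. Their constants are far too large for practical use.

## 2 Moving Objects Between Clusters

Both of our algorithms first distribute some groups of objects fractionally and then round. For the rounding we use a theorem of Shmoys and Tardos [17].

**Lemma 1 ([17])** *Let jobs be assigned fractionally to machines, where every pair of a job and a machine has a non-negative size and cost. In polynomial time we can find an integral assignment which uses only pairs from the support of the fractional one and does not cost more. The load of each machine is at most its fractional load plus the largest size of a job fractionally assigned to it.*

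We will allow a group to be sent to other groups which are themselves being distributed. The next lemma shows that this does little harm if each group receives only a small part of its own weight.

**Lemma 2** *Let I be a finite set with weights w_i > 0 and lengths D_ij ≥ 0 obeying the triangle inequality. For each i in a subset Q let π_i be a probability distribution on I. Suppose that for all j ∈ I*

$$\sum_{i\in Q}w_i\pi_i(j)\le w_j/q,\qquad \sum_{i\in Q}w_i\pi_i(j)D_{ij}^p\le Lw_j .$$

*Then the random walk which starts at i ∈ Q and follows these distributions leaves Q with probability one. The distribution $\pi_i^*$ of its first position outside Q satisfies*

$$\sum_{i\in Q}w_i\pi^*_i(j)D_{ij}^p\le 4Lw_j\qquad\text{for all } j\notin Q .$$

**Proof.** Consider the walks i_0, …, i_t = j with i_0, …, i_{t−1} ∈ Q. Weight each by $w_{i_0}$ times the product of its transition probabilities. Summing over i_0, then over i_1, and so on, shows that their total weight is at most $q^{-t}w_j$. This tends to zero, which proves the first claim.

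Now multiply each weight by the p-th power of the length of step s, for one fixed s. The same summation, with the second hypothesis used at step s, gives at most $q^{1-t}Lw_j$. Moreover $D_{i_0j}^p$ is at most $t^{p-1}$ times the sum of the p-th powers of the t step lengths. So the walks with t steps contribute at most

$$t^pq^{1-t}Lw_j=(t2^{1-t})^pLw_j\le t2^{1-t}Lw_j .$$

The sum over t ≥ 1 is 4Lw_j. □

The distributions $\pi_i^*$ are obtained by solving a system of linear equations.

## 3 k-Clustering

The closest earlier work concerns the largest *sum* of distances to a center, called the load [1]. Even et al. [8] and Arkin et al. [3] approximate the load by using more than k clusters. Gamlath and Grinberg [11] obtain a factor O(1/ε²) with (1+ε)k clusters, and Bandyapadhyay et al. [4] obtain 3+ε in time exponential in k. Herold et al. [13] give a factor O(k) for all monotone symmetric norms of the distances. In these problems, removing an object never raises the cost of a cluster with a given center. The mean lacks this property.

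Our algorithm receives a threshold T. It either reports that OPT_k > T or returns at most k clusters of value O(T). We scale the distances so that T = 1, and we put

$$K=2^{56},\qquad\text{so that } K^p=q^{56}.$$

Since q ≥ 2, we freely bound a factor 2 by q. Figure 1 gives the outline.

> 1. Divide P greedily into cells V_1, …, V_N of radius at most 3K.
> 2. Solve a linear program which dissolves as many cells as possible, fractionally.
>    **IF** its optimum is less than N − k **THEN** report OPT_k > 1 and **STOP**.
> 3. Choose at least N − k cells to be dissolved.
> 4. Assign their objects to the remaining cells, using Lemmas 2 and 1.

Figure 1: The k-clustering algorithm for threshold 1.

### 3.1 Cells and Plans

Step 1 is the greedy procedure of Charikar et al. [5], run until no object is left. In round j we choose c_j ∈ P so that the number g_j of remaining objects within distance K of c_j is largest. These objects form the *core* of cell j. The *cell* V_j consists of all remaining objects within distance 3K of c_j, and is then removed. Note that g_1 ≥ g_2 ≥ … ≥ g_N ≥ 1. We put

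$$m_j=|V_j|,\qquad D_{ij}=d(c_i,c_j)+K .$$

These lengths obey the triangle inequality.

A cell can be dissolved in one of two directions τ, *up* or *side*. A cell j ≠ i is an *admissible target* of cell i if $D_{ij}^p\le q^{60}m_j$ and

$$m_j\ge q^{17}m_i\quad(\tau=\text{up}),\qquad\qquad m_j\ge q^{-16}m_i\quad(\tau=\text{side}).$$

If cell i is distributed according to a probability distribution π, we call $m_i\pi(j)D_{ij}^p$ its *load* on j. Let

$$\kappa_{\rm up}=q^{20},\qquad \kappa_{\rm side}=q^{60}.$$

A *plan* for (i,τ) is a distribution on admissible targets whose load on every j is at most κ_τ m_j. The plans for (i,τ) form a convex set.

The program of step 2 chooses amounts $z_{i\tau}\ge0$, and a plan $\pi_{i\tau}$ whenever $z_{i\tau}>0$. It maximizes $\sum z_{i\tau}$ subject to

$$z_{i,\rm up}+z_{i,\rm side}\le1,\qquad z_{i,\rm side}\le\tfrac1{16},\qquad \sum_i z_{i\tau}\,m_i\pi_{i\tau}(j)D_{ij}^p\le\kappa_\tau m_j \tag{2}$$

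for all i, j and τ. All conditions, including those on the plans, are linear in the variables $z_{i\tau}$ and $z_{i\tau}\pi_{i\tau}(j)$.

The program does not require that a target survives. Upward moves bring little weight to much larger cells, so they can be chained. Sideways moves cannot be chained, but the bound 1/16 makes them rare enough that we can keep them apart.

### 3.2 The Optimum of the Linear Program

An optimal clustering may distribute a large cell over many small clusters, which the program forbids. The idea of the following proof is to keep such a cell. In exchange we dissolve small amounts of the cells belonging to the clusters that received it.

**Lemma 3** *If OPT_k ≤ 1 then the optimum of the program is at least N − k.*

**Proof.** Fix an optimal partition. We write S for its clusters, f_S for their kernels, and S(x) for the cluster containing x. Thus $\sum_{x\in S}d(x,f_S)^p\le|S|$.

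*Near objects and strays.* Call x ∈ S *near* if d(x,f_S) ≤ K. All but at most |S|/K^p objects of S are near. List the near objects of S by non-increasing index of their cell, and call the position in this list the *rank*. If the object of rank ρ lies in V_j, then the first ρ objects of the list were still present in round j. Since f_S was a candidate for c_j, we get

$$m_j\ge g_j\ge\rho. \tag{3}$$

An object x ∈ S is a *stray* if it is not near, or if its rank is at most |S|/K^p. For a stray put δ(x) = max{d(x,f_S), K}. Then

$$\sum_{\text{strays }x\in S}\delta(x)^p\le2|S|. \tag{4}$$

In particular S has at most $q^{-55}|S|$ strays.

The *base* of S consists of its near objects of rank at least |S|/4. It has at least |S|/2 elements. For a stray x let β_x(i) be the fraction of the base of S(x) that lies in V_i. The bases are disjoint, so (4) gives

$$\sum_{\text{all strays }x}\beta_x(i)\,\delta(x)^p\le4m_i\qquad\text{for every cell } i. \tag{5}$$

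By (3) and (4),

$$\beta_x(i)>0\quad\text{implies}\quad m_i\ge|S(x)|/4\ge\delta(x)^p/8. \tag{6}$$

*Four types of cells.* A cell j gets the first of the following types that applies.

1. It contains at least $q^{-14}m_j$ strays x with $|S(x)|\ge q^{19}m_j$.
2. It contains at least $q^{-14}m_j$ strays x with $|S(x)|<q^{19}m_j$.
3. It has $m_j>q^{12}g_j$.
4. It has $m_j\le q^{12}g_j$.

A cell of type 3 or 4 has fewer than $q^{-13}m_j$ strays. So in a cell of type 4 more than half of the core is near.

We say that S *touches* cell u if the core of u contains a near object of S. Then d(c_u,f_S) ≤ 2K, so no near object of S remains after round u. Hence S touches at most one cell. Every cell of type 4 is touched.

We say that S *owns* u if u has type 4 and S is the only cluster touching it. In this case more than half of the core lies in S, and

$$m_u\le q^{12}g_u<2q^{12}|S|. \tag{7}$$

We will dissolve the cells of type 1 completely. Every cell of type 2 or 3 distributes a *charge* of 1 among the optimal clusters. Whenever S receives some charge and owns a cell, we dissolve the same amount of that cell sideways.

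*Cells of type 1.* For such a cell j put $z_{j,\rm up}=1$. As its plan take the average of β_x over the strays named in the definition of type 1. If β_x(i) > 0, we can walk from c_j to c_i through x, $f_{S(x)}$ and a base object in V_i. This gives

$$D_{ji}\le 3K+\delta(x)+K+3K+K\le16\,\delta(x).$$

By (6) the target i is admissible. By (5) the load of all these plans together on a cell i is at most $q^{14}\cdot q^4\cdot4m_i\le\kappa_{\rm up}m_i$.

*Cells of type 2.* Group the strays named in the definition of type 2 by the integer t with $2^t\le|S(x)|<2^{t+1}$. The numbers 2^t that occur add up to less than $q^{20}m_j$. So there is a t whose group W has $|W|\ge q^{-34}2^t$.

Sort W by non-decreasing δ. Let W⁻ be the first and W⁺ the last ⌈|W|/2⌉ elements. Both sets have at least $q^{-35}2^t$ elements. Each x ∈ W⁻ passes the charge $1/|W^-|\le q^{36}/|S(x)|$ to S(x). Since S has at most $q^{-55}|S|$ strays, it receives at most $q^{-19}$ from all cells of type 2.

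Suppose that x ∈ W⁻ and that S(x) owns u. By (7) we have $m_u\le q^{14}2^t$. Let ψ be the average of β_y over y ∈ W⁺. If β_y(i) > 0, we walk from c_u to c_i through $f_{S(x)}$, x, y, $f_{S(y)}$ and a base object in V_i. As δ(x) ≤ δ(y), we get

$$D_{ui}\le2K+\delta(x)+6K+\delta(y)+K+3K+K\le16\,\delta(y).$$

By (6) we have $D_{ui}^p\le q^7m_i$ and $m_i\ge2^t/4\ge q^{-16}m_u$. So i is an admissible sideways target unless i = u. The load of ψ is

$$m_u\psi(i)D_{ui}^p\le q^{53}\sum_{y\in W^+}\beta_y(i)\delta(y)^p\le q^{55}m_i. \tag{8}$$

For i = u we have $D_{uu}^p=q^{56}$, so ψ(u) ≤ 1/2. We condition ψ on i ≠ u. This at most doubles its loads and gives a plan for (u, side), which we use for the charge passed on by x.

Each cell of type 2 distributes a total charge of 1, and the sets W⁺ of different cells are disjoint. By the middle term of (8) and by (5), all these plans, weighted by their charges, put a load of at most $q^{56}m_i$ on a cell i.

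*Cells of type 3.* Such a cell j divides its charge equally among its objects that are not strays. There are at least m_j/2 of them, and each passes its share to its optimal cluster. By (3) an object of rank ρ passes on at most $2/m_j\le2q^{-12}/\rho$. So S receives from all cells of type 3 at most

$$2q^{-12}\sum_{|S|/K^p<\rho\le|S|}\frac1\rho\;\le\;2q^{-12}(1+p\ln K)\;\le\;80p\,q^{-12}\;<\;\frac1{32}.$$

Suppose that S receives charge from j and owns u. Then V_j contains a near object of S, so j ≤ u. Therefore

$$m_j>q^{12}g_j\ge q^{12}g_u\ge m_u,\qquad D_{uj}\le2K+K+3K+K\le8K .$$

Sending all of u to j is thus a plan for (u, side), with load at most $q^{59}m_j$. We use it for this charge. The plans of this kind with target j have total weight at most 1.

*Counting.* Every optimal cluster receives a total charge of at most $q^{-19}+1/32\le1/16$. If S owns u, let $z_{u,\rm side}$ be this charge, and let the plan be the weighted average of the plans given above. All other sideways amounts are zero. The total sideways load on a cell i is at most $(q^{56}+q^{59})m_i\le\kappa_{\rm side}m_i$. Only cells of type 1 move up and only cells of type 4 move sideways, so (2) holds.

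Let a optimal clusters own a cell and let b own none, so a + b ≤ k. Let N_4 be the number of cells of type 4. Such a cell is either owned, or touched by at least two clusters that own nothing. Hence N_4 ≤ a + b/2. At most b/16 of the charge is not turned into dissolved amounts. Our solution therefore has

$$\sum z_{i\tau}\ge N-N_4-b/16\ge N-k.\qquad\square$$

### 3.3 Choosing the Cells to Dissolve

Step 3 is randomized rounding with alteration, as used for packing programs in [18], followed by derandomization. We cannot afford to lose even one cell. We therefore sample at twice the fractional rate, which pays for the cells that the alteration discards.

**Lemma 4** *From a feasible solution of the program we can compute disjoint sets of cells $Q_{\rm up}$ and $Q_{\rm side}$ with $|Q_{\rm up}|+|Q_{\rm side}|\ge\sum z_{i\tau}$, and for each i ∈ Q_τ a distribution π_i on its admissible targets in direction τ, such that*

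*(a) the total load of Q_τ on a cell j is at most $q^8\kappa_\tau m_j$, and*

*(b) no cell of $Q_{\rm side}$ has a target in $Q_{\rm side}$.*

**Proof.** Put every cell with $z_{i,\rm up}\ge1/4$ into $Q_{\rm up}$, with its plan. Such a cell counts $1\ge z_{i,\rm up}+z_{i,\rm side}$. Together these cells put a load of at most $4\kappa_{\rm up}m_j$ on j.

Every other cell i independently *selects* (i,up) with probability $2z_{i,\rm up}$, selects (i,side) with probability $2z_{i,\rm side}$, and otherwise selects nothing. Let $a_{i\tau}(j)\in[0,1]$ be the load of $\pi_{i\tau}$ on j, divided by κ_τ m_j. A selected pair (i,τ) gets the *penalty*

$$\frac18\sum_j\pi_{i\tau}(j)\sum_{\substack{(h,\tau)\text{ selected}\\ h\ne i}}a_{h\tau}(j).$$

If τ = side, we add to the penalty twice the $\pi_{i\tau}$-probability of the cells j for which (j,side) is selected.

Condition on (i,τ) being selected. By (2) the first term has expectation at most 2/8. Since i is not its own target, the second term has expectation at most 2·2/16. So the sum of (1 − penalty) over all selected pairs has expectation at least $\sum z_{i\tau}$, where i ranges over the cells taking part in the experiment.

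This sum is a polynomial of degree two in the indicators of the selections, and each product involves two different cells. Fixing the cells one at a time by conditional expectations gives an outcome in which the sum is at least its expectation. We put i into Q_τ if (i,τ) is selected and has penalty less than 1. There are at least as many such pairs as the value of the sum, which proves the bound on the number of cells.

Let L_τ(j) be the sum of $a_{h\tau}(j)$ over all selected pairs (h,τ). A pair that we kept has $\sum_j\pi_{i\tau}(j)L_\tau(j)<9$. So its targets with L_τ(j) > 36 have probability less than 1/4. If τ = side, its targets j with (j,side) selected have probability less than 1/2.

Let π_i be $\pi_{i\tau}$ conditioned on avoiding these targets. This gives (b) and multiplies the loads by at most 4. The total load in direction τ is at most $(4+4\cdot36)\kappa_\tau m_j\le q^8\kappa_\tau m_j$. □

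### 3.4 Assigning the Objects

Let $Q=Q_{\rm up}\cup Q_{\rm side}$. Lemma 2 will bound the total load on each remaining cell. For Lemma 1 we also have to show that no single object travels too far.

**Lemma 5** *The objects of the cells in Q can be assigned to the other cells so that every resulting cluster C has r(C) ≤ 2^82.*

**Proof.** By Lemma 4 the upward load on a cell j is at most $q^{28}m_j$, and the sideways load is at most $q^{68}m_j$. As $D_{ij}^p\ge q^{56}$, we get

$$\sum_{i\in Q_{\rm up}}m_i\pi_i(j)\le q^{-28}m_j,\qquad \sum_{i\in Q_{\rm side}}m_i\pi_i(j)\le q^{12}m_j .$$

Put w_i = m_i for $i\in Q_{\rm side}$, and $w_i=q^{14}m_i$ for all other cells.

A cell $j\in Q_{\rm side}$ is reached by upward moves only. For it the two sums in the hypothesis of Lemma 2 are at most $q^{-14}m_j$ and $q^{42}m_j$. For any other cell they are at most $(q^{-14}+q^{12})m_j$ and $(q^{42}+q^{68})m_j$. So Lemma 2 applies with $L=q^{55}$. Since m_i ≤ w_i, it gives

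$$\sum_{i\in Q}m_i\pi_i^*(j)D_{ij}^p\le q^{71}m_j\qquad(j\notin Q). \tag{9}$$

Now consider a walk of positive probability that ends in j ∉ Q. By Lemma 4(b) it never makes two sideways steps in a row. If its last s steps include v upward steps, then they include at most v + 1 sideways steps, and so v ≥ ⌊s/2⌋. Over these s steps the size of the current cell is multiplied by at least $q^{17v-16(v+1)}=q^{v-16}$.

The step just before them therefore ends in a cell of size at most $q^{16-\lfloor s/2\rfloor}m_j$. By admissibility its length is at most $2^{76-\lfloor s/2\rfloor}m_j^{1/p}$. Summing over s ≥ 0 shows that

$$\pi_i^*(j)>0\quad\text{implies}\quad D_{ij}^p\le q^{78}m_j. \tag{10}$$

Regard each object x ∈ V_i with i ∈ Q as a job, and each cell j ∉ Q as a machine. The size of x on j is $d(x,c_j)^p\le q^2D_{ij}^p$. Assign x fractionally by $\pi_i^*$ and apply Lemma 1. By (9) and (10), the cluster C formed by V_j and its jobs satisfies

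$$\sum_{x\in C}d(x,c_j)^p\le\big((3K)^p+q^{73}+q^{80}\big)m_j\le q^{81}|C| .$$

Inequality (1) completes the proof. □

For k < n the optimum lies between half the smallest distance and the largest distance in P. We start with the first of these as T and double it until step 2 succeeds. By Lemma 3 this happens for some T ≤ 2·OPT_k. Lemmas 4 and 5 use only the solution of the program, and they leave at most k clusters. We thus obtain our main result.

**Theorem 1** *Let P be a set of n objects in a metric space, and let k and p be positive integers. A partition of P into at most k clusters of value at most 2^83·OPT_k can be computed deterministically in time polynomial in p and the input size.*

By the comparisons in Section 1, this gives constant factor algorithms for the largest mean distance to a kernel or a centroid, the largest mean pairwise distance, and the largest Euclidean variance.

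## 4 Hierarchical Clustering

A *cluster tree* is a sequence of n − 1 merges of two clusters, starting from the single objects. Its *level* ℓ is the partition with ℓ clusters. Agglomerative and divisive methods both produce such trees.

For the radius, Dasgupta and Long [7] construct a tree that is within a constant factor of the optimum on every level. Lin et al. [14] give a general method which nests flat solutions of geometrically growing cost, and we follow their scheme. Dasgupta and Laber [6] bound the mean pairwise distance in the clusters of average linkage, but against an optimum measured by diameters. We compare with the optimum for the mean itself. Here a constant factor turns out to require extra clusters.

### 4.1 Building the Cluster Tree

**Lemma 6** *Let k ≤ ℓ and T > 0. Let 𝒜 be a partition of value at most T, and let 𝒮 be a partition into at most k clusters of value at most T/λ(k,ℓ). In polynomial time we can merge clusters of 𝒜, two at a time, so that at most ℓ clusters remain and every cluster C formed on the way has r(C) ≤ 2^9·T.*

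**Proof.** Scale so that T = 1, and put θ = (ℓ−k+1)/ℓ ≤ 1. Let c_A and f_S be the kernels of A ∈ 𝒜 and S ∈ 𝒮. Then $\sum_{x\in S}d(x,f_S)^p\le\theta|S|$.

In this proof x ∈ S is called *near* if d(x,f_S) ≤ 8. All but at most θ|S|/q³ objects of S are near, so at least half of them are. The *core* of A consists of its objects within distance 2 of c_A. It contains at least half of A.

If the core of A contains a near object, we *attach* A to the cluster S of one such object. Then d(c_A,f_S) ≤ 10, and r(A,f_S) ≤ 11 by Minkowski's inequality. Let G_S be the union of the clusters attached to S.

Let Q be the set of unattached clusters. For A ∈ Q define π_A as follows. Choose x uniformly in the core of A, choose y uniformly among the near objects of the cluster S ∈ 𝒮 containing x, and go to the cluster B ∈ 𝒜 containing y.

Put w_A = |A| and D_AB = d(c_A,c_B) + 11. Since x is not near,

$$D_{AB}\le21+d(x,f_S)+d(y,c_B)\le4d(x,f_S)+d(y,c_B).$$

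Each x carries weight at most 2. So the weight passing through a fixed near object y is at most 4θ/q³ ≤ θ/q. If each contribution is multiplied by $d(x,f_S)^p$, the total through y is at most 4θ. Summing over y ∈ B and using r(B) ≤ 1, we get

$$\sum_{A\in Q}|A|\pi_A(B)\le|B|/q,$$

$$\sum_{A\in Q}|A|\pi_A(B)D_{AB}^p\le\frac q2\Big(4q^2\theta+\frac\theta q\Big)|B|\le3q^3\theta|B| .$$

Thus Lemma 2 distributes the unattached clusters over the attached ones.

Regard each A ∈ Q as a job and each S with G_S ≠ ∅ as a machine. The size of A on S is $\sum_{x\in A}d(x,f_S)^p$. By Minkowski's inequality this is at most $|A|D_{AB}^p$ for every B attached to S. So we have a fractional assignment with load at most 12q³θ|G_S| on S.

Call a job *oversized* for S if its size on S exceeds 12q³|G_S|. On each machine the fractions of oversized jobs add up to less than θ. Over all machines they add up to less than kθ ≤ ℓ − k + 1.

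Move these fractions to an extra machine, on which every job has size 0 and cost 1. All other costs are 0. Lemma 1 now gives an integral assignment with at most ℓ − k jobs on the extra machine, and with load at most 24q³|G_S| on each S.

The jobs on the extra machine stay separate clusters. For each S we first merge the attached clusters and then add its jobs one by one. At most ℓ clusters remain. A union C of clusters attached to S has r(C,f_S) ≤ 11. Every later cluster C contains G_S, so

$$r(C,f_S)\le(11^p+24q^3)^{1/p}\le203 .$$

By (1) we have r(C) ≤ 2^9 in both cases. □

For each k < n we compute a partition 𝒮_k by Theorem 1. Let v_k > 0 be its value, and put $T_t=2^{9t}\min_kv_k$. We build the tree in phases t = 0, 1, …, where phase t starts with a partition of value at most T_t.

Among the pairs k ≤ ℓ < n with λ(k,ℓ)v_k ≤ T_t we take one with the smallest ℓ and apply Lemma 6 with 𝒮 = 𝒮_k. If there is no such pair, the phase is empty. After polynomially many phases the pair (1,1) qualifies and the tree is complete.

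Given k ≤ ℓ < n, let t be the first phase with T_t ≥ λ(k,ℓ)v_k. Level ℓ is reached by the end of this phase. Its value is therefore at most $T_{t+1}\le2^{18}\lambda(k,\ell)v_k$. This proves the following.

**Theorem 2** *Let P be a set of n objects in a metric space and let p be a positive integer. In polynomial time we can compute one cluster tree whose level ℓ has value at most 2^101·λ(k,ℓ)·OPT_k for all 1 ≤ k ≤ ℓ ≤ n.*

For the mean distance, level k is thus within O(k) of OPT_k. For every 0 < ε ≤ 1, level ⌊(1+ε)k⌋ of the same tree is within O(1/ε) of OPT_k.

### 4.2 A Matching Lower Bound

The next result shows that the dependence on k and ℓ cannot be improved by any agglomerative or divisive method, whatever its running time.

**Theorem 3** *Fix p. Let h(k,ℓ) be finite numbers such that every set P of hypercube vertices has a cluster tree whose level ℓ has value at most h(k,ℓ)·OPT_k for all k ≤ ℓ ≤ |P|. Then h(k,ℓ) ≥ λ(k,ℓ)/2 for all k ≤ ℓ.*

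**Proof.** Fix k ≤ ℓ and a large even number Δ. Take ℓ + 1 blocks of Δ/2 coordinates, and k further coordinates. Group i consists of the k vertices that have ones in block i and in exactly one of the further coordinates, and zeros elsewhere. Distances within a group are at most 2. Distances between groups are Δ or Δ + 2.

We have OPT_{ℓ+1} ≤ 2, while a cluster meeting two groups has r ≥ Δ/|P|. For large Δ, level ℓ + 1 must therefore consist of the groups. So level ℓ contains the union of two groups and has value at least Δ/2.

On the other hand, we can keep k groups and give each of them one object from each of the other ℓ + 1 − k groups. This shows

$$\mathrm{OPT}_k\le2+(\Delta+2)\Big(\frac{\ell+1-k}{\ell+1}\Big)^{1/p}\le2+\frac{\Delta+2}{\lambda(k,\ell)} .$$

Letting Δ tend to infinity proves the claim. □

## 5 Hardness in the Hypercube

### 5.1 Many Clusters

Unless P = NP, the constant in Theorem 1 cannot be brought arbitrarily close to 1.

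**Theorem 4** *For every fixed p it is NP-hard to approximate OPT_k for hypercube vertices within a factor less than (9/8)^{1/p}, when k and the dimension are part of the input.*

**Proof.** It is NP-complete to decide whether a graph with 3k vertices and maximum degree 3 can be partitioned into k paths on three vertices [15]. Represent each vertex by its incidence vector with the edges, and add private coordinates until it has three ones. Adjacent vertices then have distance 4, and all others have distance 6.

If the paths exist then $\mathrm{OPT}_k^p\le\frac23 4^p$. Otherwise every partition into at most k clusters has a cluster with at least four objects, or a triple in which no vertex is adjacent to both others. Such a cluster C has $r(C)^p\ge\frac34 4^p$. □

### 5.2 Two-Clustering

The one-centroid radius problem posed in [2] was shown to be NP-hard by Frances and Litman [10]. The two-centroid problem of [2] asks for two hypercube vertices and a division of P between them that minimize the larger sum of distances. Feige [9] proved hardness for the total of the two sums. For the larger sum, and for the larger mean, we use antipodal pairs to balance the optimum.

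**Theorem 5** *When the dimension is part of the input, the two-centroid problem in the hypercube is NP-hard, both for the larger sum and for the larger mean of the distances to the centroids.*

**Proof.** Write hypercube vertices as ±1 vectors of length e, so that d(x,v) = (e − ⟨x,v⟩)/2. For a ±1 matrix with rows a_1, …, a_m it is NP-hard to compute

$$\gamma=\max_{v\in\{\pm1\}^e}\sum_i|\langle a_i,v\rangle| ,$$

as shown by Roth and Viswanathan [16].

We may assume that the 2m vectors ±a_i are distinct. To achieve this, repeat each column R = 2m(m+1) + 1 times. Then append a column of ones, and an m × m block with +1 on the diagonal and −1 elsewhere. The new maximum differs from Rγ by at most m(m+1), so it determines γ.

Let P = {±a_1, …, ±a_m}. For any two centroids v and v′, the total distance of any division is at least

$$\sum_{x\in P}\min\{d(x,v),d(x,v')\}=me-\frac12\sum_i|\langle a_i,v\rangle-\langle a_i,v'\rangle|\ge me-\gamma .$$

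So the larger sum is at least (me − γ)/2, and the larger mean is at least (me − γ)/(2m).

Now take an optimal v and let v′ = −v. From each antipodal pair give a member with ⟨x,v⟩ ≥ 0 to v, and its antipode to v′. Both clusters have m objects and sum (me − γ)/2. Hence both bounds are attained, and either optimum determines γ. □

If the two centroids are given, which is another question of [2], both versions can be solved in polynomial time. We process the objects one by one. For every possible size and distance sum of the first cluster we store the least distance sum of the second. In dimension e this table has O(en²) entries.

## 6 Open Problems

The gap between Theorems 1 and 4 is enormous, and a practical constant will probably need a different algorithm. Two further questions come from the setting of [2].

- Mean distance clustering in linear space (cf. Section 3)
  INSTANCE: A set P of n hypercube vertices and an integer k.
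  QUESTION: Can a constant factor be achieved with nearly quadratically many distance computations and linear space?

- Mean distance clustering of weighted objects (cf. Section 3.4)
  INSTANCE: A metric set P with a positive weight for each object, and an integer k.
  QUESTION: Is there a constant factor algorithm when the weight of an object may not be divided among clusters?
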